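# The Price of an Outer Matroid in Stochastic Submodular Maximization with State-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic submodular maximization with state-dependent costs, a policy must respect an *inner* budget on its realized cost and an *outer* constraint on the set it selects. We ask whether combining the two creates hardness of its own, and show that it does, assuming NP ≠ RP. For linear utilities, costs in $\{0,1\}$ and an outer matroid, either constraint alone can be handled exactly. With both, the best polynomial-time approximation ratio is $1-\Theta(1/\sqrt C)$ for every budget $C\ge2$. In particular, a budget of two already rules out a PTAS. The lower bound uses transversal matroids, whereas laminar matroids admit a PTAS for all budgets. For submodular utilities, the best ratio is bounded away from $1-1/e$, even with pseudo-polynomial time and a slightly enlarged budget.

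## 1. Introduction

In this paper, we examine how the two constraints in the model of Tang (2021) interact. Each item has a random state, which determines its cost and contribution and is revealed when the item is selected. The realized cost may never exceed a budget $C$, and the selected set must belong to a given downward-closed family. Tang handles the two constraints by separate contention resolution schemes and loses a factor for each.

Is a loss from combining them unavoidable? For deterministic costs and an outer matroid it is not. There is a PTAS for linear utilities (Berger et al. 2011) and a $(1-1/e-\varepsilon)$-approximation for submodular ones (Chekuri et al. 2010). The latter ratio is also attainable with random states and no budget (Asadpour and Nazerzadeh 2016). We show that both guarantees fail when costs depend on states (Theorems 1 and 2). For linear utilities and $0/1$ costs we determine the order of the loss (Corollary 1).

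The answer depends on the type of matroid, as two examples illustrate.

**Recruiting workers for distinct tasks.** Every worker we approach must be given her own task, from among those she is qualified for. She delivers with a known probability and is paid only if she does. We can afford $C$ payments. The outer constraint is a transversal matroid, and the problem is APX-hard already for $C=2$.

**Coupons with nested quotas.** We offer coupons subject to quotas per city, per region and overall, and at most $C$ may be redeemed. The outer constraint is a laminar matroid, and with linear utilities there is a PTAS (Theorem 3).

The hardness comes from the need to keep options open. Items selected early must be compatible with several continuations, and we let three continuations test the three coordinates of a 3-dimensional matching. The obstacle is that states are independent and the policy chooses its own order, so stages cannot be imposed on it. We use a martingale argument to show that every nearly optimal policy works in stages anyway.

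*Related works.* Fukunaga et al. (2019) gave a constant approximation without outer constraints. Yang et al. (2022) obtained $(1-e^{-1/2})/2$ in pseudo-polynomial time, allowing a partition matroid. Dean et al. (2005) proved hardness results for stochastic packing with correlated or multi-dimensional sizes.

Our linear problem is stochastic probing (Gupta and Nagarajan 2013, Adamczyk et al. 2016) with a uniform inner matroid. When the outer matroid is also uniform, approximation schemes are known for constant budgets (Fu et al. 2018; see also Segev and Singla 2021). The ratio $1-O(1/\sqrt C)$ follows from the correlation gap (Yan 2011, Epstein and Ma 2024). We know of no earlier APX-hardness for linear probing with one inner and one outer matroid. Nor do we know of a bound below $1-1/e$ for pseudo-polynomial algorithms in Tang's model.

The closest lower bounds concern models in which the timing is prescribed. These are two-stage matching with listed scenarios (Katriel et al. 2008), from which we take the idea of scenarios sharing a first stage, and online selection in a given arrival order (Papadimitriou et al. 2021, DeHaan and Pashkovich 2024).

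## 2. Preliminaries and Problem Formulation

**Items and states.** There is a set $I$ of $n$ items with independent states $\phi(i)\in[B]$ of known distribution. Item $i$ has an integer cost $c_i(s)\geq0$ that is nondecreasing in its state $s$. A set $S$ has utility $f(\phi_S)$, where $\phi_S$ equals $\phi$ on $S$ and $0$ elsewhere. The function $f$ is monotone and lattice-submodular, and is given by a value oracle. We need only two special cases: linear functions, and monotone submodular functions of the set $S$.

**Policies.** A policy selects items one at a time, observing their states. It is *feasible* if, in every realization, the total cost is at most $C$ and the selected set is independent in the outer matroid. Let $\mathrm{OPT}$ be the largest expected utility of a feasible policy. An $\alpha$-approximation is a possibly randomized algorithm that executes a feasible policy of expected utility at least $\alpha\,\mathrm{OPT}$. For upper bounds on expected utility, it suffices to consider deterministic policies.

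**Definition 1.** In the *unit-cost problem*, item $i$ *succeeds* with probability $p_i$. It then costs $1$ and contributes $v_i\ge0$. Otherwise it costs and contributes nothing. The utility is the sum of the contributions.

Without the outer constraint, it is optimal to select in decreasing order of $v_i$. Without the budget, it is optimal to select a maximum-weight independent set for the weights $p_iv_i$.

**Matroids.** In a *transversal* matroid each item has a set of eligible slots, and a set is independent if its items can be assigned to distinct eligible slots. A *laminar* matroid bounds $|S\cap A|$ for each $A$ in a laminar family.

**The source of hardness.** An instance of 3-dimensional matching consists of disjoint sets $V_1,V_2,V_3$ of size $q$ and a set of triples in $V_1\times V_2\times V_3$.

**Lemma 1 (Petrank 1994).** *There is a constant $\epsilon>0$ for which it is NP-hard to distinguish* yes-instances*, which have $q$ disjoint triples, from* no-instances*, in which every set of disjoint triples has size less than $(1-16\epsilon)q$.*

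We take $1/\epsilon$ to be an integer. By using disjoint copies of the instance, we may assume that $q$ is large and that $d=\epsilon q$ is an integer. A randomized polynomial-time test for this problem would give NP ⊆ BPP, and hence NP = RP.

## 3. Linear Utilities

### 3.1. Instance Design

Fix $C\ge2$ and a matching instance with $q\ge C$. We use three parameters, to be chosen later: an integer $1\le D<C$, a number $0<\mu\le C/2$, and a number $0<\eta\le1/8$. Put $R=3q$ and $p=\mu/R$.

The slots are the points of $V_1\cup V_2\cup V_3$. There are five groups of *main* items, and each item has a *grade* $g_i$.

| group | size | eligible slots | grade |
|---|---|---|---|
| $T$ | one item per triple | the points of the triple | $0$ |
| $L^+$ | $q$ | $V_3$ | $+1$ |
| $H^+$ | $q$ | $V_2\cup V_3$ | $+2$ |
| $L^-$ | $q$ | $V_2$ | $-1$ |
| $H^-$ | $q$ | $V_1$ | $-2$ |

The main items have rank $R$. We define their probabilities and values by
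$$p_i=p(1+\eta g_i),\qquad p_iv_i=p\,(2+\eta g_i/2),$$
so that $1\le v_i\le3$. We also add $C-D$ *sure* items, each with $p_i=v_i=1$ and a private slot.

Items of positive grade earn more and spend more in expectation. They are attractive exactly when the budget is likely to be plentiful.

### 3.2. Performance Analysis

We first replace the budget by a penalty. A *relaxed policy* adaptively selects a base $i_1,\dots,i_R$ of the main items, ignoring the budget. Let $\xi_t\in\{0,1\}$ indicate success at step $t$, and let $N_t=\xi_1+\dots+\xi_t$. The *payoff* is
$$\sum_{t}v_{i_t}\xi_t-(N_R-D)^+ .$$
Let $\mathrm{OPT}'$ be the best expected payoff, and put $\beta=2\,\mathbb E(\mathrm{Bin}(R,5p/4)-C)^+$.

**Lemma 2.** $\mathrm{OPT}'-\beta\le \mathrm{OPT}-(C-D)\le\mathrm{OPT}'$.

*Proof:* A feasible policy with $N$ successful main items selects at most $C-D-(N-D)^+$ sure items. Omit these, and extend the selected main items to a base. The extension cannot decrease the payoff, since $v_i\ge1$. This gives the upper bound.

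Conversely, follow a relaxed policy until it ends or has $C$ successes, and then select as many sure items as fit. The utility is $C-D$ plus the payoff at the moment of stopping. Each later success would have increased the payoff by at most $2$. Finally, $N_R$ is stochastically dominated by $\mathrm{Bin}(R,5p/4)$. $\Box$

A deterministic relaxed policy determines $i_t$ from $\xi_1,\dots,\xi_{t-1}$. We may therefore run it on *reference* outcomes, which are independent with success probability $p$. Write $\Pr_0$ and $\mathbb E_0$ for this law. Define
$$m_t=\tfrac12-\Pr\nolimits_0[N_{R-1}\ge D\mid \xi_1,\dots,\xi_{t-1}],\qquad G=\frac1R\sum_{t=1}^R g_{i_t}m_t .$$
The sequence $m_t$ is a martingale under $\Pr_0$, and $|G|\le1$. Let $U=2\mu-\mathbb E_0(N_R-D)^+$, which does not depend on the policy.

**Lemma 3.** *The expected payoff of a relaxed policy lies within $4\eta^2\mu^{3/2}$ of $U+\eta\mu\,\mathbb E_0G$.*

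*Proof:* Let $u_t(k)=\mathbb E(k+\mathrm{Bin}(R-t,p)-D)^+$. Then
$$u_t(N_{t-1}+1)-u_t(N_{t-1})=\tfrac12-m_t,\qquad u_{t-1}(N_{t-1})=u_t(N_{t-1})+p\,(\tfrac12-m_t).$$
Under the true law, $u_t(N_t)-u_{t-1}(N_{t-1})$ therefore has conditional expectation $\eta p\,g_{i_t}(\frac12-m_t)$. The reward at step $t$ has conditional expectation $2p+\eta p\,g_{i_t}/2$. Summing over $t$ shows that the expected payoff is exactly $U+\eta\mu\,\mathbb EG$.

Each step contributes at most $(p_{i_t}-p)^2/(p(1-p))\le8\eta^2p$ to the Kullback–Leibler divergence of the true law from the reference law. By Pinsker's inequality, their total variation distance is at most $2\eta\sqrt\mu$. Hence $|\mathbb EG-\mathbb E_0G|\le4\eta\sqrt\mu$. $\Box$

We next compare $\mathbb E_0G$ with
$$G^*=\frac1R\,\mathbb E_0\Big[\sum_{t>q}|m_t|+\sum_{t>2q}|m_t|\Big].$$

**Lemma 4.** *In a yes-instance, some relaxed policy has $\mathbb E_0G=G^*$.*

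*Proof:* Let $(x_j,y_j,z_j)$, $j\in[q]$, be disjoint triples, and select their items first.

- At step $t=q+j$, if $m_t\ge0$, select an item of $L^+$ and assign it to $z_j$. Otherwise select an item of $L^-$ and assign it to $y_j$.
- At step $t=2q+j$, if $m_t\ge0$, select an item of $H^+$ and assign it to the free one of $y_j,z_j$. Otherwise select an item of $H^-$ and assign it to $x_j$.

One point of each triple remains for the item of that triple, so the selected set is a base. In the three stages, $g_{i_t}m_t$ equals $0$, $|m_t|$ and $2|m_t|$ respectively. $\Box$

For signs $s_1,s_2$, say that an outcome sequence has *type* $(s_1,s_2)$ if
$$s_\ell\, m_t\ge\tfrac14\qquad\text{for }\ell=1,2\text{ and all }\ \ell q+d<t\le \ell q+q .$$
We use only the types $(+,+)$, $(+,-)$ and $(-,-)$. Suppose that
$$\sum_{\omega\in\{0,1\}^q}\ \min_{\text{these three types}}\ \Pr\nolimits_0\big[\xi\text{ begins with }\omega\text{ and has that type}\big]\ \ge\ \rho. \tag{1}$$

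**Lemma 5.** *In a no-instance, every relaxed policy has $\mathbb E_0G\le G^*-\epsilon\rho/12$.*

*Proof:* For a sign $s$ and $\ell\in\{1,2\}$, let $Q_{s,\ell}=\{i: sg_i\ge\ell\}$. This set has $R-\ell q$ items, and $g_i=\sum_{s,\ell}s\,\mathbf 1[i\in Q_{s,\ell}]$.

Let $t_1<t_2<\cdots$ be the steps at which items of $Q_{s,\ell}$ are selected. For accounting purposes, postpone them to $t_j'=\max\{t_j,\ell q+j\}$. These are distinct steps in $(\ell q,R]$, and we call their set $A_{s,\ell}$. Thus $|A_{s,\ell}|$ is the number of selected items of $Q_{s,\ell}$.

The event $t_j=t$ is determined by $\xi_1,\dots,\xi_{t-1}$. The martingale property therefore gives $\mathbb E_0\sum_jm_{t_j}=\mathbb E_0\sum_jm_{t'_j}$, and so
$$R\,(G^*-\mathbb E_0G)=\mathbb E_0\sum_{s,\ell}\ \sum_{t>\ell q}\Big((sm_t)^+-sm_t\,\mathbf 1[t\in A_{s,\ell}]\Big). \tag{2}$$
Every term on the right is nonnegative. Call a term a *mistake* if $sm_t\ge\frac14$ and $t\notin A_{s,\ell}$, or if $sm_t\le-\frac14$ and $t\in A_{s,\ell}$. A mistake contributes at least $\frac14$. Call an outcome sequence *clean* if it has fewer than $d$ mistakes.

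We claim that no prefix $\omega\in\{0,1\}^q$ has clean extensions of all three types. Suppose that one does. The three runs make the same first $q$ selections. Let $S$ be the set of items of $T$ among them.

If $j$ of these first selections have negative grade, then $A_{-,1}$ contains $q+1,\dots,q+j$. The run of type $(+,+)$ then has at least $j-d$ mistakes, so $j\le2d$. The run of type $(-,-)$ gives the same bound for positive grades. Hence $|S|\ge q-4d$.

Now fix an assignment of the selected items to slots in each run.

- In type $(+,+)$ we have $|A_{+,1}|\ge2q-3d$. These items occupy slots of $V_2\cup V_3$, so all but at most $3d$ items of $S$ are assigned to $V_1$.
- In type $(-,-)$ we have $|A_{-,1}|\ge 2q-3d$. These items occupy slots of $V_1\cup V_2$, so all but at most $3d$ items of $S$ are assigned to $V_3$.
- In type $(+,-)$ we have $|A_{-,2}|\ge q-2d$, $|A_{+,1}|\ge q-2d$ and $|A_{+,2}|\le2d$. The run thus contains at least $q-2d$ items of $H^-$ and at least $q-4d$ items of $L^+$. So all but at most $6d$ items of $S$ are assigned to $V_2$.

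At least $q-16d$ items of $S$ avoid all three exceptions. Their triples differ pairwise in every coordinate, which is impossible in a no-instance. This proves the claim.

By (1), a sequence fails to be clean with probability at least $\rho$. The right side of (2) is therefore at least $\rho d/4$, and $d/R=\epsilon/3$. $\Box$

**Lemma 6.** *Inequality (1) holds in the following cases.*

1. *$D=1$, $\mu\le1/4$ and $\rho=\epsilon\mu/4$.*
2. *$D=\mu\ge\mu_0$ and $\rho=\rho_0$, where $\mu_0\geq1$ and $\rho_0>0$ depend only on $\epsilon$.*

*Proof:* In the first case, $m_t\ge1/4$ if $N_{t-1}=0$, and $m_t=-1/2$ otherwise. A sequence with no success has type $(+,+)$. A first success in $(2q,2q+d]$ gives type $(+,-)$, and a first success in $(q,q+d]$ gives type $(-,-)$. All these sequences begin with $q$ zeros. Each of the three events has probability at least $dp(1-\mu)\ge\epsilon\mu/4$.

In the second case, let $Z_t=(N_t-pt)/\sqrt\mu$. We have $D-N_{t-1}=p(R-t)+p-\sqrt\mu\,Z_{t-1}$. By Chebyshev's inequality for $\mathrm{Bin}(R-t,p)$, the condition $-sZ_{t-1}\ge3$ implies $sm_t\ge1/4$. Consider the following five independent events.

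- On each of $[0,q]$, $[q+d,2q]$ and $[2q+d,3q]$, the walk $Z$ stays within $1$ of its value at the left endpoint. By Kolmogorov's inequality, each of these has probability at least $2/3$.
- The increment of $-s_1Z$ over $[q,q+d]$ lies in $[5,6]$.
- The increment of $-s_2Z$ over $[2q,2q+d]$ lies in $[12,13]$.

Together they keep $-s_1Z$ in $[3,8]$ on $[q+d,2q]$, and $-s_2Z\ge3$ on $[2q+d,3q]$. So they imply type $(s_1,s_2)$.

The last two increments have mean zero and variance in $[\epsilon/6,\epsilon/3]$. By the Berry–Esseen theorem, their distribution functions are within $O(1/\sqrt{\epsilon\mu})$ of a normal one. For large $\mu_0$, both events thus have probability at least some $\rho_1(\epsilon)>0$. The condition on the prefix is the same for all types, so we may take $\rho_0=(2/3)^3\rho_1^2$. $\Box$

Lemmas 2–6 yield our main theorem.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $C\ge2$. In the unit-cost problem with budget $C$ and a transversal outer matroid, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1-c/\sqrt C$. Moreover, no polynomial-time policy attains this ratio unless NP = RP.*

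*Proof:* Take $D$, $\mu$ and a rational $\rho$ as in Lemma 6, and put $\gamma=\epsilon\rho/12$. Choose a rational $\eta$ with $\gamma/32\le\eta\sqrt\mu\le\gamma/16$. In both cases of Lemma 6 this gives $\eta\le1/8$. The error in Lemma 3 is at most $\eta\mu\gamma/4$. Let
$$b=C-D+U+\eta\mu\,(G^*-3\gamma/4),$$
which can be computed in polynomial time from binomial probabilities. By Lemmas 2–5, no-instances have $\mathrm{OPT}\le b$, while yes-instances have
$$\mathrm{OPT}\ \ge\ b+\eta\mu\gamma/2-\beta\ \ge\ b+\gamma^2\sqrt\mu/64-\beta .$$

For $C$ above a sufficiently large constant $C_0$, take $D=\mu=\lfloor C/2\rfloor$. Then $\gamma$ is a constant. For $N\sim\mathrm{Bin}(R,5p/4)$ we have $\mathbb E(N-C)^+\le\mathrm{Var}(N)/(C-\mathbb EN)\le2$, so $\beta\le4$. The gap is $\Omega(\sqrt C)$.

For $2\le C\le C_0$, take $D=1$. Then $\gamma^2\sqrt\mu$ is a constant multiple of $\mu^{5/2}$, whereas $\beta\le2\,\mathbb E\binom N3\le\mu^3$. A small rational constant $\mu$ makes the gap a positive constant.

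The gap is therefore at least $6c\sqrt C$ for an absolute constant $c>0$. Every feasible run has utility at most $3C$, so a $(1-c/\sqrt C)$-approximation is at least $b+3c\sqrt C$ on yes-instances and at most $b$ on no-instances. For a policy, $O(C)$ simulated runs distinguish these cases with bounded error. $\Box$

## 4. Submodular Utilities

Theorem 1 does not exclude a ratio of $1-1/e$ for submodular utilities. We now arrange that the usual loss of $1/e$ occurs in full in each of three scenarios, so that the loss from the matching comes on top of it.

### 4.1. Instance Design

Let $\mu,\kappa>0$ be small rational constants. We use the five groups of Section 3, except that $H^+$ is now eligible only for $V_2$. There are no sure items. Replace every item by $M=\lceil2\ln(1/\kappa)/\kappa\rceil$ copies with the same eligible slots. The budget is $C=36q$, and the costs and weights are as follows.

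| group $J$ | $T$ | $L^+$ | $H^+$ | $L^-$ | $H^-$ |
|---|---|---|---|---|---|
| cost $c_J$ | 9 | 10 | 17 | 8 | 6 |
| weight $w_J$ | 2 | 4 | 3 | 0 | 0 |

Only the items of $T$ are random. Each incurs a *surcharge* of $11q$ with probability $\mu/q$, a surcharge of $13q$ with probability $\mu/q$, and none otherwise.

A run is in *scenario* $0$ if it has no surcharge. It is in scenario $1$ or $2$ if it has exactly one, of size $11q$ or $13q$ respectively. The *intended* groups of these scenarios are
$$\{T,L^+,H^+\},\qquad\{T,L^+,H^-\},\qquad\{T,L^-,H^-\}.$$
In each scenario, $q$ items from every intended group use up the budget exactly.

The utility hides a good solution in the manner of Nemhauser and Wolsey (1978) and Vondrák (2013). One copy of each original item is declared *good*, uniformly and independently. For an integer $k$, put $u_0=\lfloor\kappa k\rfloor$ and
$$h(u)=\begin{cases}(1-1/k)^u,&u\le u_0,\\ (1-1/k)^{u_0}\,\big(1-(u-u_0)/k\big)^+,&u>u_0.\end{cases}$$
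If $S\cap A$ has $j$ items, of which $u$ are good, let
$$f_{A,k}(S)=\min\{1-\kappa,\ 1-(1-1/k)^{j-u}h(u)\},\qquad f^0_{A,k}(S)=\min\{1-\kappa,\ 1-(1-1/k)^{j}\}.$$
The utility is $f=300f_{I,3q}+\sum_Jw_Jf_{J,q}$. Define $f^0$ from the functions $f^0_{A,k}$ in the same way. It does not depend on which copies are good.

### 4.2. Performance Analysis

**Lemma 7.** *Both $f$ and $f^0$ are monotone and submodular. For every fixed $S$, we have $\Pr[f(S)\ne f^0(S)]\le4e^{-\kappa q/6}$.*

*Proof:* The sequences $h(u)$ and $(1-1/k)^{u}$ are nonnegative, nonincreasing and convex. So the marginal values of $1-(1-1/k)^{j-u}h(u)$ are nonnegative, and nonincreasing in both $u$ and $j-u$. Truncation at a constant preserves monotone submodularity. The same argument applies to $f^0$.

Since $h(u)\le(1-1/k)^u$, the functions $f_{A,k}$ and $f^0_{A,k}$ both equal $1-\kappa$ when $j\ge k\ln(1/\kappa)$. For smaller $j$ they agree unless $u>\kappa k$. In that range $u$ is a sum of independent indicators with mean $j/M\le\kappa k/2$. A Chernoff bound gives $\Pr[u>\kappa k]\le e^{-\kappa k/6}$. Only four terms of $f$ have nonzero weight. $\Box$

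The total weights of the intended terms in the three scenarios are $W_0=309$, $W_1=306$ and $W_2=302$. Put $W=(1-2\mu)W_0+\mu W_1+\mu W_2=309-10\mu$. In the rest of this section, the constants in $O(\cdot)$ are absolute.

**Lemma 8.** *In a yes-instance with utility $f$, we have $\mathrm{OPT}\ge(1-\kappa)W-O(\mu^2)$.*

*Proof:* Select the good copies of $q$ disjoint triples, stopping if a second surcharge occurs. This costs at most $35q$. If the run is in scenario $k$, add the good copies of the other two intended groups. They fill two of the sets $V_1,V_2,V_3$, and the triples fill the third.

Since $h(k')\le\kappa$ when $h$ is defined with parameter $k'$, every intended term has value $1-\kappa$. The utility is thus $(1-\kappa)W_k$. The three scenarios have probabilities $1-2\mu$, $\mu$ and $\mu$, up to $O(\mu^2)$. $\Box$

**Lemma 9.** *In a no-instance, let a policy respect the matroid and spend at most $(1+\delta)C$. For small $\mu$, its selected set $S$ satisfies*
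$$\mathbb Ef^0(S)\le(1-1/e)W-\epsilon^2\mu/6+O(\mu^2+\delta+1/q).$$

*Proof:* Let $x_J=|S\cap J|/q$. The matroid gives $\sum_Jx_J\le3$, and $x_J\le1$ for $J\ne T$. We have $f^0(S)\le\Gamma(x)+O(1/q)$, where $\Gamma$ is the concave function
$$\Gamma(x)=300\big(1-e^{-\sum_Jx_J/3}\big)+\sum_Jw_J(1-e^{-x_J}).$$
Let $x^k$ be the indicator vector of the intended groups of scenario $k$. Then $\Gamma(x^k)=(1-1/e)W_k$. We can write $e\,\partial_J\Gamma(x^k)=\sigma_k+\lambda_kc_J+r_J$ with the following values.

| $k$ | $\sigma_k$ | $\lambda_k$ | $r_T$ | $r_{L^+}$ | $r_{H^+}$ | $r_{L^-}$ | $r_{H^-}$ |
|---|---|---|---|---|---|---|---|
| 0 | 102 | 0 | 0 | 2 | 1 | $-2$ | $-2$ |
| 1 | 93 | 1 | 0 | 1 | $3e-10$ | $-1$ | 1 |
| 2 | 12 | 10 | 0 | $4e-12$ | $3e-82$ | 8 | 28 |

For $J\ne T$, we have $r_J\ge1$ if $J$ is intended and $r_J\le-1$ otherwise. In scenario $k$ the budget gives $\sum_Jc_J(x_J-x_J^k)\le36\delta$. By concavity, a run in scenario $k$ satisfies
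$$e\,\big(\Gamma(x)-\Gamma(x^k)\big)\le360\delta-\Delta,\qquad\text{where}\quad\Delta=\Big(3-\sum_Jx_J\Big)+\sum_{J\ne T}|x_J-x_J^k| . \tag{3}$$
Runs with two or more surcharges have total probability $O(\mu^2)$, and we set $\Delta=0$ on them.

A deterministic policy has a single run without surcharges. Suppose that it selects $yq$ items of $T$ and has $\Delta=\Delta_0$. Then $|y-1|\le\Delta_0\le2\,\mathbb E\Delta$, since this run has probability at least $1-6\mu$. Scenarios $1$ and $2$ each have probability $\mu y+O(\mu^2)$. Taking expectations in (3), for small $\mu$ we obtain
$$\mathbb E\Gamma(x)\le(1-1/e)W+10\mu|y-1|-\frac{\mathbb E\Delta}e+O(\mu^2+\delta)\le(1-1/e)W-\frac{\mathbb E\Delta}3+O(\mu^2+\delta).$$

It remains to prove $\mathbb E\Delta\ge\epsilon^2\mu/2$. This is immediate if $\Delta_0\ge\epsilon$. Otherwise the run without surcharges selects more than $q-d$ items of $T$. Let $S_0$ consist of the first $q-2d$ of them. For $k=1,2$, let $E_k$ be the event that scenario $k$ occurs with its surcharge on one of the next $d$ of them. Then
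$$\Pr[E_k]\ge d\,(\mu/q)(1-6\mu)\ge\epsilon\mu/2 .$$

Suppose that both $E_1$ and $E_2$ contain a run with $\Delta<\epsilon$. We then have such a run in each scenario, and all three contain $S_0$. In scenario $k$, the intended groups other than $T$ fill all but at most $d$ of the slots outside $V_{k+1}$. So all but at most $d$ items of $S_0$ are assigned to $V_{k+1}$. This yields $q-5d$ disjoint triples, a contradiction. Hence $\Delta\ge\epsilon$ throughout $E_1$ or throughout $E_2$. $\Box$

**Theorem 2.** *There is a constant $\delta>0$ such that, unless NP = RP, no algorithm running in time polynomial in the input size and $C$ is a $(1-1/e-\delta)$-approximation for submodular utilities. This holds with three states and a transversal outer matroid, and even if the algorithm may spend $(1+\delta)C$.*

*Proof:* Take $\kappa=\delta=\mu^2$. Run the algorithm with the oracle $f^0$, which we can evaluate exactly in polynomial time. Its queries and its selected set are independent of the choice of good copies. By Lemma 7, with probability $1-o(1)$ the functions $f$ and $f^0$ agree on all these sets. In that event the run with oracle $f$ is identical.

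On a yes-instance, Lemma 8 and the assumed guarantee therefore give
$$\mathbb Ef^0(S)\ge(1-1/e)W-O(\mu^2)-o(1).$$
On a no-instance, Lemma 9 gives
$$\mathbb Ef^0(S)\le(1-1/e)W-\epsilon^2\mu/6+O(\mu^2)+o(1).$$
For a small constant $\mu$, these bounds are separated by a constant. Repeated simulation distinguishes the two cases. $\Box$

## 5. Completing the Picture: Algorithms for the Unit-Cost Problem

### 5.1. General Matroids

The next lemma is a standard consequence of the correlation gap (Yan 2011). We include a proof to show that Theorem 1 has the right order.

**Lemma 10.** *For every outer matroid, the unit-cost problem has a polynomial-time $\big(1-\frac1{2\sqrt C}\big)$-approximation.*

*Proof:* Maximize $\sum_ip_iv_ix_i$ over the matroid polytope subject to $\sum_ip_ix_i\le C$. The selection probabilities of an optimal policy are feasible, so the maximum is at least $\mathrm{OPT}$.

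Selecting from a set $S$ in decreasing order of $v_i$ collects its $C$ most valuable successes. The expected utility is a monotone submodular function of $S$. Swap rounding (Chekuri et al. 2010) turns $x$ into an independent set whose expected value is at least the multilinear extension at $x$. Here that extension is $\int_0^\infty\mathbb E\min\{C,Y_z\}\,dz$, where $Y_z$ is a sum of independent indicators with means $p_ix_i$, over the items with $v_i>z$.

Put $y=\mathbb EY_z$ and $a=C-y\ge0$. By Cauchy–Schwarz,
$$\mathbb E(Y_z-C)^+=\frac{\mathbb E|Y_z-C|-a}2\le\frac{y}{2\big(\sqrt{y+a^2}+a\big)}\le\frac y{2\sqrt C}.$$
For the last step, let $w=\sqrt{y+a^2}+a$. Then $w\ge1/2$, so $w^2=y+2aw\ge C$. Integrating over $z$ proves the lemma. $\Box$

**Corollary 1.** *Unless NP = RP, the best polynomial-time ratio for the unit-cost problem with an outer matroid and budget $C\ge2$ is $1-\Theta(1/\sqrt C)$.*

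### 5.2. Laminar Matroids

We use block-adaptive policies, an idea of Bhalgat et al. (2011) and Fu et al. (2018). Fix a small $\zeta>0$, and put $L=1+\lceil\ln(1/\zeta)\rceil$ and $\theta=\zeta/L$.

A *block tree* is a rooted tree in which each node $u$ has a set $B_u$ of items, and possibly a success child $u^+$ and a failure child $u^-$. Every root-to-leaf path has at most $C-1$ success edges, and its blocks are disjoint with independent union. Each block is a single item or satisfies $P_u:=\sum_{i\in B_u}p_i\le2\theta$.

The associated policy selects items of $B_u$ until one succeeds or none is left, and then moves to the corresponding child. Counting missing children as zero, define
$$F_u=\sum_{i\in B_u}p_iv_i+P_uF_{u^+}+(1-P_u)F_{u^-}.$$
Given that the policy enters $u$, it selects each item of $B_u$ with probability at least $1-2\theta$, and all of them fail with probability at least $1-P_u$. By induction on the tree, its expected utility from $u$ with remaining budget $b$ is at least
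$$(1-2\theta)^bF_u. \tag{4}$$

**Lemma 11.** *There is a block tree with $F_{\rm root}\ge(1-3C\zeta)\,\mathrm{OPT}$ whose size is bounded in terms of $C$ and $\zeta$. Each of its blocks is a single item or has $P_u\le\theta$.*

*Proof:* We use induction on $C$, starting with the empty tree for $C=0$. Let $1,2,\dots$ be the items that an optimal policy selects as long as all fail, and put $z_j=\prod_{l<j}(1-p_l)$. Let $O_j$ be the optimum for budget $C-1$ after contracting $\{1,\dots,j\}$. Then
$$\mathrm{OPT}=\sum_jz_jp_j(v_j+O_j),\qquad \mathrm{OPT}\ge O_1\ge O_2\ge\cdots.$$
Discard the indices with $z_j<\zeta$. This loses at most $\zeta\,\mathrm{OPT}$, and the remaining $p_j$ sum to at most $L$.

Split the remaining indices into $O(L/\theta+1/\zeta)$ consecutive blocks. Each block is a single item, or has $P_u\le\theta$ with $O_j$ varying by at most $\zeta\,\mathrm{OPT}$. Join the blocks by failure edges. As the success child of a block, attach the inductive tree for the contraction at its last index. Then $F_{u^+}\ge O_j-(3C-2)\zeta\,\mathrm{OPT}$ for all $j\in B_u$.

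A block with several items satisfies $1-P_u\ge(1-P_u^2)\prod_{i\in B_u}(1-p_i)$, and the sum of $P_u^2$ over these blocks is at most $\theta L=\zeta$. So the product of $1-P_u$ over the blocks preceding that of $j$ is at least $(1-\zeta)z_j$. Using $\sum_jz_jp_j\le1$, we obtain
$$F_{\rm root}\ge(1-\zeta)\big(1-(3C-1)\zeta\big)\mathrm{OPT}\ge(1-3C\zeta)\,\mathrm{OPT}.\qquad\Box$$

**Theorem 3.** *The unit-cost problem with a laminar outer matroid has a randomized PTAS, with $C$ part of the input.*

*Proof:* By Lemma 10, we may assume that $C$ is bounded in terms of the desired accuracy. Choose $\zeta$ with $C\zeta$ small. Delete the loops, so that $r:=\max_ip_iv_i\le\mathrm{OPT}$, and assume $r>0$. Let $s$ be the size bound in Lemma 11, and enumerate all tree shapes with at most $s$ nodes.

For a fixed shape, each item is placed in a set of nodes, no two on the same root-to-leaf path. The *signature* of a placement records, for every node $u$, the integers
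$$|B_u|,\qquad\sum_{i\in B_u}\Big\lfloor\frac{ns\,p_i}{\theta}\Big\rfloor,\qquad\sum_{i\in B_u}\Big\lfloor\frac{ns\,p_iv_i}{\theta r}\Big\rfloor .$$
There are polynomially many signatures, and they add over disjoint sets of items. The signature of the items in a laminar set determines whether its capacity is respected on every path. Dynamic programming up the laminar family therefore finds, for every attainable signature, one placement that respects all capacities. Among the resulting block trees, we return one with the largest $F_{\rm root}$.

One of the placements found has the signature of the tree in Lemma 11. At each node, the two differ by at most $\theta/s$ in $P_u$ and by at most $\theta\,\mathrm{OPT}/s$ in $\sum_{i\in B_u}p_iv_i$. So this placement is also a block tree. By (4), every $F_u$ in either tree is at most $2\,\mathrm{OPT}$. Each level of the recursion for $F$ thus adds at most $3\theta\,\mathrm{OPT}/s$ to their difference, for a total of at most $3\theta\,\mathrm{OPT}$.

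By Lemma 11 and (4), the returned policy has expected utility at least $(1-O(C\zeta))\,\mathrm{OPT}$. $\Box$

### 5.3. Discussion on $c$ and $\delta$

The constants $c$ and $\delta$ are derived from the gap in Lemma 1 and are very small. Corollary 1 determines the order of the loss but not its leading constant. Theorem 2 shows that $1-1/e$ cannot be approached, but does not identify the optimal ratio. We also do not know whether graphic matroids behave like laminar or like transversal ones.
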